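# The Secrecy Capacity of Fast-Fading Gaussian Channels up to a Computable Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the secrecy capacity of the fast-fading Gaussian wiretap channel modulo the computable numbers. We consider single-antenna channels with i.i.d. fading known only at the receivers, $L^1$-computable fading densities, computable signal and noise powers, and finite ergodic capacities. No ordering of the two fading laws is assumed. The secrecy capacity is shown to equal an explicit integral of the fading tails minus a correction that one algorithm computes for all such channels. This gives a necessary and sufficient condition for its computability, which involves neither the signal power nor the noise powers. The secrecy capacities of these channels are exactly the nonnegative reals in $\Sigma_1$, which corrects a recent classification. Finally, an input distribution whose secrecy rate is within any prescribed distance of the capacity can always be computed, even when the capacity cannot.

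## I. Introduction

The theory of secret communication founded by Shannon [1] was extended to noisy channels by Wyner [2] and by Csiszár and Körner [3]. In a wireless link, the sender Alice often knows only the statistics of the fading at the receiver Bob and at the eavesdropper Eve. Let $C_1$ and $C_2$ be the ergodic capacities of their channels. Under suitable orderings of the fading laws, the secrecy capacity $C_S$ equals the Gaussian rate $C_1-C_2$ [4], [5]. Without an ordering, non-Gaussian inputs can do better [5], [6], and to our knowledge no explicit formula for $C_S$ is available.

The closest information-theoretic work is that of Tse and Yates [7]. They bounded the capacity region of the fading broadcast channel by integrals of the fading tails, and came within a constant gap by assigning binary digits to the receivers. Karmakar and Ghosh [8] studied a layered model and an upper bound for the wiretap channel. Below, the bound of this type is denoted by $W$. We claim no novelty for the inequality $C_S\le W$, or for its tightness within a constant. A bounded gap, however, says nothing about computability.

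Boche, Grigorescu, Schaefer and Poor showed that Gaussian channels with computable parameters can have non-computable capacities [9], [10]. For a fading channel without an eavesdropper, the capacity lies in the class $\Sigma_1$ of reals that can be computably approximated from below (see the report [11]). In [10], they constructed computable fading densities for which $C_1-C_2$ can be approximated neither from below nor from above. For those densities, $C_1-C_2$ is a fixed non-computable number plus a computable term that depends on the power. This suggests asking whether the secrecy capacity of *every* channel splits in such a way.

**Question 1:** *Is there an explicit expression that differs from the secrecy capacity by a computable number, for every computable pair of fading densities?*

Such an expression would settle the computability of $C_S$ even where its value is unknown.

**Question 2:** *For exactly which channels is $C_S$ computable, and how does this depend on Bob's fading, Eve's fading and the power?*

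A designer may also want a good input distribution without needing to know its rate.

**Question 3:** *If $C_S$ is not computable, can one still compute an input distribution that is guaranteed to lose at most $2^{-M}$?*

In this work, we answer these questions for i.i.d. fading with computable parameters and finite ergodic capacities. With $\alpha_1$ and $\alpha_2$ denoting the fading coefficients, we prove that

$$
C_S-\int_1^\infty\big(\Pr[|\alpha_1|>a]-\Pr[|\alpha_2|>a]\big)_+\frac{da}{a}
$$

is always a computable number, and we obtain a similar formula at infinite power. The answer to Question 3 is positive. The main tool is a splicing operation, which produces an input that behaves like one given input below a chosen channel gain and like another above it.

The results also show that the numbers outside $\Sigma_1$ found in [10] are rates of Gaussian signaling and cannot be secrecy capacities. The secrecy capacities of those channels are nevertheless non-computable, as asserted there. Table I gives an overview.

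| Quantity | Classification | Source |
|---|---|---|
| Gaussian rate $C_1-C_2$ | Can lie outside $\Sigma_1\cup\Pi_1$ | [10] |
| Secrecy capacity $C_S$ | Exactly the nonnegative reals in $\Sigma_1$ | Theorems 4 and 5 |
| Cost of secrecy $C_1-C_S$ | In $\Sigma_1$ | Theorem 4 |
| Correction $W-C_S$ | Computable | Theorem 2 |
| Gain from power $C_S(P)-C_S(P')$ | Computable | Theorem 3 |

*Table I: Arithmetical complexity for computable channels and computable powers.*

## II. Channel Model

At time $i$, Alice sends $x(i)\in\mathbb R^d$, and Bob and Eve receive

$$
y(i)=\alpha_1(i)x(i)+n_1(i),\qquad z(i)=\alpha_2(i)x(i)+n_2(i).
$$

For $r\in\{1,2\}$, the noise is $n_r(i)\sim\mathcal N(0,\sigma_r^2I_d)$ with $\sigma_r>0$, and the real coefficient $\alpha_r(i)$ has probability density function (pdf) $f_r$. All these variables are independent. The case $d=1$ is the real channel, $d=2$ is the complex channel after removal of the phase, and larger $d$ covers block fading.

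Each receiver knows its own fading coefficients, while Alice knows only their laws. **We assume throughout that $\mathbb E\log(1+\alpha_r^2)<\infty$ for $r=1,2$.** Logarithms are natural, and rates are in nats per real dimension.

**Definition 1.** An $(n,|\mathcal M|,\epsilon)$-*code* consists of a stochastic encoder on a message set $\mathcal M$, whose outputs satisfy $\sum_i|x(i)|^2\le ndP$, and a decoder acting on $(y^n,\alpha_1^n)$. For a uniform message $\ell$, the error probability and the leakage $I(\ell;z^n,\alpha_2^n)$ must both be at most $\epsilon$. The rate is $\log|\mathcal M|/(nd)$.

**Definition 2.** The *secrecy capacity* $C_S(P)$ is the supremum of all $R$ such that, for every $\epsilon>0$ and all large $n$, there is an $(n,|\mathcal M|,\epsilon)$-code of rate at least $R-\epsilon$. We write $C_S^{\leftarrow}(P)$ for the secrecy capacity with Bob and Eve exchanged.

Let $G_r=\alpha_r^2/\sigma_r^2$, and let $m$ be the sum of the laws of $G_1$ and $G_2$. This measure has mass $2$ and no atoms. Put

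$$
\bar F_r(s)=\Pr[G_r>s],\qquad w=\bar F_1-\bar F_2,\qquad \kappa_P(s)=\frac{P}{2(1+Ps)},
$$

and $w_\pm=\max\{\pm w,0\}$. The ergodic capacities are

$$
C_r(P)=\tfrac12\mathbb E\log(1+PG_r)=\int_0^\infty\bar F_r\kappa_P\,ds .
$$

**Definition 3.** A *signaling* is a triple $\mathbf X=(V,U,X)$ of random variables, where $X\in\mathbb R^d$ and $V,U$ take values in standard Borel spaces. It is *admissible* for $P$ if $\|X\|^2:=\mathbb E|X|^2/d\le P$. It is *finite* if it takes finitely many values.

Let $N\sim\mathcal N(0,I_d)$ be independent of everything else, and write $J_s(X|\Theta)=\frac1dI(X;\sqrt sX+N|\Theta)$. The *profile* and the *secrecy rate* of a signaling are

$$
\phi_{\mathbf X}(s)=J_s(X|V)-J_s(X|U,V)=\tfrac1dI(U;\sqrt sX+N|V),
$$

$$
R(\mathbf X)=\mathbb E\phi_{\mathbf X}(G_1)-\mathbb E\phi_{\mathbf X}(G_2).
$$

We use the wiretap coding theorem in the following form, where $h_2$ is the binary entropy. It does not require the fading laws to have densities.

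**Theorem 1** ([3], [12], [13]). *Every finite admissible signaling satisfies $R(\mathbf X)\le C_S(P)$. The rate $R$ of every $(n,|\mathcal M|,\epsilon)$-code with $\epsilon\le1/2$ satisfies*

$$
(1-\epsilon)R\le\sup_{\mathbf X\text{ admissible}}R(\mathbf X)+h_2(\epsilon)+\epsilon .
$$

**Remark 1.** The first statement follows from [12, Theorem 3.4 and Lemma 3.1], which allow general output alphabets, by time sharing over $V$. The second is the converse of [3], written with a cost constraint in [13, Section IV-A]. That argument uses only Fano's inequality and chain rules. It applies here because $C_1,C_2<\infty$ makes every term finite.

By the I-MMSE identity [14], profiles are locally absolutely continuous. With $Y=\sqrt sX+N$, an admissible signaling satisfies

$$
\phi_{\mathbf X}'(s)=\frac{\operatorname{mmse}(X|Y,V)-\operatorname{mmse}(X|Y,U,V)}{2d}\in[0,\kappa_P(s)], \tag{1}
$$

where the upper bound comes from linear estimation. Fubini's theorem gives

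$$
\int_0^\infty wg'\,ds=\mathbb Eg(G_1)-\mathbb Eg(G_2) \tag{2}
$$

for every locally absolutely continuous $g$ such that $(1+s)g'(s)$ is bounded.

For an interval $I$, define

$$
R(\mathbf X;I)=\int_Iw\phi_{\mathbf X}'\,ds,\qquad W(P;I)=\int_Iw_+\kappa_P\,ds .
$$

The *loss* of an admissible signaling on $I$ is

$$
L_P(\mathbf X;I)=W(P;I)-R(\mathbf X;I)=\int_I\big[w_+(\kappa_P-\phi_{\mathbf X}')+w_-\phi_{\mathbf X}'\big]\,ds . \tag{3}
$$

The last integrand is nonnegative by (1). We omit $I$ when $I=[0,\infty)$, which agrees with the earlier meaning of $R(\mathbf X)$ by (2).

Uniformly over admissible signalings, $|R(\mathbf X;[\tau,\infty))|\le\int_\tau^\infty|w|\kappa_P\,ds\to0$ as $\tau\to\infty$. Lemma 2 in the Appendix therefore shows that finite signalings approach $\sup R(\mathbf X)$. By Theorem 1, this supremum is $C_S(P)$, and so

$$
\Delta(P):=W(P)-C_S(P)=\inf_{\mathbf X\text{ admissible}}L_P(\mathbf X). \tag{4}
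$$

**Remark 2.** The correction $\Delta(P)$ vanishes only when the two gains are stochastically ordered (Lemma 5). For all other channels, $W(P)$ is strictly larger than the secrecy capacity.

## III. Computability Framework

We collect the notions that we need from [15] and [16].

### A. Computable Numbers and Channels

A real number is *computable* if an algorithm, given $M$, returns a rational within $2^{-M}$ of it. These numbers form a field $\mathbb R_c$. We write $x\equiv y$ if $x-y\in\mathbb R_c$.

A convergence is *effective* if one can compute from $M$ an index beyond which the error is at most $2^{-M}$. The limit of a monotone computable sequence is computable if and only if the convergence is effective.

**Definition 4.** A pdf is *$L^1$-computable* if an algorithm, given $M$, returns a rational step function of bounded support within $2^{-M}$ of it in $L^1(\mathbb R)$. A channel as in Section II is *computable* if $f_1,f_2$ are $L^1$-computable and $\sigma_1,\sigma_2\in\mathbb R_c$. Its *description* consists of $d$ and programs for these four objects.

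This includes all computable continuous pdfs. From a description, one can compute the functions $\bar F_r$, their integrals against computable functions over compact intervals, and $\mathbb Eg(G_r)$ for any computable $g$ with a given bound. Moreover, $m([\tau,\infty))$ and $m([0,1/\tau])$ are computable and decrease to zero as $\tau\to\infty$. They therefore do so effectively.

### B. Arithmetical Hierarchy

**Definition 5.** The set $\Sigma_1$ consists of the finite limits of nondecreasing computable sequences of rationals. The set $\Pi_1$ is defined in the same way with nonincreasing sequences.

Both sets are closed under addition, and $\Sigma_1\cap\Pi_1=\mathbb R_c$. Hence, if the sum of two numbers in $\Sigma_1$ is computable, then both numbers are computable.

## IV. Computability of the Secrecy Capacity

In this section, we first show that the correction in (4) is computable. We then derive the tail formula and its consequences. The lemmas are stated and proved in the Appendix.

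**Theorem 2.** *There is an algorithm that, given a description of a computable channel, a computable $P>0$ and $M\in\mathbb N$, computes $\Delta(P)$ to within $2^{-M}$. The limit $\Delta(\infty)=\lim_{P\to\infty}\Delta(P)$ exists, is finite, and can also be computed from the description.*

*Proof.* For $\tau>0$, let

$$
C^\tau=\sup_{\mathbf X}R(\mathbf X;[0,\tau]),\qquad \Delta^\tau=W(P;[0,\tau])-C^\tau=\inf_{\mathbf X}L_P(\mathbf X;[0,\tau]),
$$

where $\mathbf X$ ranges over the admissible signalings. By Lemma 2, $\Delta^\tau$ can be computed from the data and $\tau$. Since the integrand in (3) is nonnegative, $\Delta^\tau\le\Delta(P)$.

For the opposite direction, we use the splice $\mathbf A*_\tau\mathbf B$ of Lemma 3. Its rate is at least $R(\mathbf A;[0,\tau])+R(\mathbf B;[\tau,\infty))-e(\tau)$, where

$$
e(\tau)=10|w(\tau)|+6\int\min\{s/\tau,\tau/s\}^{1/4}\,dm(s). \tag{5}
$$

Splitting the integral at $\sqrt\tau$ gives

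$$
e(\tau)\le\begin{cases}16\,m([\sqrt\tau,\infty))+12\,\tau^{-1/8},&\tau\ge1,\\ 16\,m([0,\sqrt\tau])+12\,\tau^{1/8},&\tau\le1.\end{cases}
$$

Thus $e(\tau)\to0$ effectively, both as $\tau\to\infty$ and as $\tau\to0$.

Given a rational $\epsilon>0$, compute an integer $k\ge2$ such that $\tau=4^k/P$ satisfies $3m([\tau/8,\infty))+e(\tau)\le\epsilon$. Lemma 2 provides a finite signaling $\mathbf A$, and Lemma 4 provides a signaling $\mathbf D$, with

$$
L_P(\mathbf A;[0,\tau])\le\Delta^\tau+\epsilon,\qquad L_P(\mathbf D;[\tau,\infty))\le3m([\tau/8,\infty))+\epsilon .
$$

Their splice is admissible, and hence

$$
\Delta^\tau\le\Delta(P)\le L_P(\mathbf A*_\tau\mathbf D)\le\Delta^\tau+3\epsilon . \tag{6}
$$

This proves the first statement.

For the second statement, we splice in the other order. Let $\tau>0$ and $P,P'\ge6/\tau$. Let $\mathbf B$ be admissible for $P'$, and let $\mathbf D$ be given by Lemma 4 for the power $P$. Then $\mathbf D*_\tau\mathbf B$ is admissible for $P$, so

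$$
\Delta(P)\le3m([0,8\tau])+\epsilon+W(P;[\tau,\infty))-R(\mathbf B;[\tau,\infty))+e(\tau).
$$

Since $\kappa_P(s)\le1/(2s)$ and $w_+\le1$, we have

$$
W(P;[\tau,\infty))-R(\mathbf B;[\tau,\infty))\le L_{P'}(\mathbf B)+\int_\tau^\infty\Big(\frac1{2s}-\kappa_{P'}(s)\Big)ds\le L_{P'}(\mathbf B)+\frac1{2P'\tau}.
$$

Take the infimum over $\mathbf B$ and $\epsilon$, and then exchange $P$ and $P'$. This gives

$$
|\Delta(P)-\Delta(P')|\le3m([0,8\tau])+e(\tau)+\frac{1}{2\tau\min\{P,P'\}} .
$$

Choosing first $\tau$ small and then $P,P'$ large shows that $\Delta(P)$ converges effectively as $P\to\infty$. ∎

**Remark 3.** Neither $C^\tau$ nor $W(P;[0,\tau])$ need converge effectively. Their difference does, because its error is controlled by the *probability* of a large gain and not by the rate that such gains contribute. The algorithm needs no bound on $C_1$ or $C_2$.

We can now answer Question 1. Write $T_r(a)=\Pr[|\alpha_r|>a]$.

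**Theorem 3.** *For every computable channel and every computable $P>0$,*

$$
C_S(P)\equiv\int_1^\infty\big(T_1(a)-T_2(a)\big)_+\frac{da}a . \tag{7}
$$

*Moreover,*

$$
\lim_{P\to\infty}C_S(P)\equiv\int_0^\infty\big(T_1(a)-T_2(a)\big)_+\frac{da}a \tag{8}
$$

*if either side is finite, in which case both are.*

*Proof.* By Theorem 2, we may replace $C_S$ by $W$. Put

$$
u(a)=\big(T_1(\sigma_1a)-T_2(\sigma_2a)\big)_+,\qquad v(a)=\big(T_1(a)-T_2(a)\big)_+ .
$$

The substitution $s=a^2$ and monotone convergence give

$$
W(P)=\int_0^\infty u(a)\frac{Pa^2}{1+Pa^2}\frac{da}a,\qquad\lim_{P\to\infty}W(P)=\int_0^\infty u(a)\frac{da}a .
$$

Choose a rational $\lambda\ge1$ with $\sigma_1,\sigma_2\in[1/\lambda,\lambda]$. We have $|u(a)-v(a)|\le\sum_r|T_r(\sigma_ra)-T_r(a)|$. The $r$-th term is the probability that $|\alpha_r|$ lies between $a$ and $\sigma_ra$. For a fixed $\alpha_r\ne0$, the set of such $a$ has measure $|\log\sigma_r|$ under $da/a$. By Fubini's theorem,

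$$
\int_b^\infty|u-v|\frac{da}a\le\log\lambda\sum_rT_r(b/\lambda),\qquad\int_0^{1/b}|u-v|\frac{da}a\le\log\lambda\sum_r\big(1-T_r(\lambda/b)\big).
$$

Both bounds tend to zero effectively as $b\to\infty$. Hence $\int_0^\infty(u-v)\,da/a$ converges absolutely and is computable, which proves (8).

For (7), the part of $W(P)$ over $[0,1]$ is computable. On $[b,\infty)$, dropping the factor $Pa^2/(1+Pa^2)$ changes the integral by at most $1/(2Pb^2)$. Together with the first bound above, this shows that the difference of the two integrals over $[1,b]$ converges effectively. ∎

**Remark 4.** The right side of (7) does not contain $P$, $\sigma_1$, $\sigma_2$ or $d$. Changing any of these to another computable value changes the secrecy capacity by a computable number.

The next theorem answers Question 2.

**Theorem 4.** *For every computable channel and every computable $P>0$, the following hold.*

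1. *$C_S$ is computable if and only if $\int_b^\infty(T_1-T_2)_+\,da/a\to0$ effectively as $b\to\infty$.*
2. *$C_S\in\Sigma_1$ and $C_1-C_S\in\Sigma_1$.*
3. *$C_1-C_2\equiv C_S-C_S^{\leftarrow}$.*
4. *If $C_1$ is computable, then so is $C_S$. If $C_2$ is computable, then $C_S\equiv C_1$.*

*Proof.* The partial integrals in (7) form a nondecreasing computable sequence, which gives the first statement.

Let

$$
W^{\leftarrow}=\int_0^\infty w_-\kappa_P\,ds,\qquad O=\int_0^\infty\min\{\bar F_1,\bar F_2\}\kappa_P\,ds .
$$

The numbers $W$, $W^{\leftarrow}$ and $O$ are finite integrals of nonnegative computable functions, so they lie in $\Sigma_1$. They satisfy

$$
C_1=W+O,\qquad C_2=W^{\leftarrow}+O .
$$

By Theorem 2, $C_S\equiv W$ and $C_S^{\leftarrow}\equiv W^{\leftarrow}$. This gives the second and third statements. If $C_1$ is computable, then so is its summand $W$. If $C_2$ is computable, then so is its summand $O$. ∎

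**Remark 5.** In [10], the secrecy capacity is identified with $C_1-C_2$ without an ordering hypothesis, and Theorem 2 of that paper constructs channels with $C_1-C_2\notin\Sigma_1\cup\Pi_1$. Since $C_S\in\Sigma_1$, the identification fails for every such channel. A computable sequence of achievable rates converging to $C_S$ always exists, so Question 2 of [10] has a positive answer. This much already follows from Theorem 1 and Lemma 2.

The third statement of Theorem 4 shows what the number in [10] measures: up to a computable term, it is the difference between the secrecy capacities in the two directions. In particular, $C_S$ is non-computable for those channels, since otherwise $C_1-C_2$ would lie in $\Pi_1$.

We next show that, modulo $\mathbb R_c$, the four capacities are subject to no constraints beyond those in Theorem 4.

**Theorem 5.**

1. *For every $x\in\Sigma_1$ with $x\ge0$, every $d$, and all computable $P,\sigma_1,\sigma_2>0$, there are computable continuous pdfs with $C_S(P)=x$.*
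2. *For all $x,y,z\in\Sigma_1$, there are computable continuous pdfs such that, for every $d$ and all computable $P,\sigma_1,\sigma_2>0$,*
$$
C_S\equiv x,\qquad C_S^{\leftarrow}\equiv y,\qquad C_1\equiv x+z,\qquad C_2\equiv y+z .
$$

*Proof.* In both parts, we specify the two marginal laws through a convenient coupling.

For the first part, write $x=\sum_{k\ge1}x_k$ with a computable sequence of nonnegative rationals. Let $\zeta\sim\mathcal N(0,1)$ and $c(\gamma)=\frac12\mathbb E\log(1+P\gamma^2\zeta^2)$. This function is computable, strictly increasing and unbounded on $(0,\infty)$. The equations

$$
c(\gamma_k)=c(1)+2^kx_k
$$

therefore define a computable sequence $\gamma_k\ge1$.

Let $K$ be independent of $\zeta$ with $\Pr[K=k]=2^{-k}$. Put $\alpha_1=\sigma_1\gamma_K\zeta$ and $\alpha_2=\sigma_2\zeta$. The series of Gaussian pdfs defining $f_1$ converges effectively, both uniformly and in $L^1$. Since $w\ge0$, Lemma 5 gives

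$$
C_S=W=C_1-C_2=\sum_k2^{-k}\big(c(\gamma_k)-c(1)\big)=x .
$$

For the second part, we may subtract rationals from $x,y,z$. We can thus assume that $x=\sum x_k$, $y=\sum y_k$ and $z=\sum z_k$, with computable sequences of rationals in $[0,1]$. By inserting zeros, we arrange that $x_ky_k=0$ for all $k$.

Let $p_k=\Pr[K=k]$ be proportional to $2^{-k^2}$ for $k\ge1$. Put $t_1=0$ and $t_{k+1}=t_k+3/p_k$. Let $\xi$ be independent of $K$, with the symmetric triangular pdf on $[0,1]$. Define

$$
\log\alpha_1=t_K+\frac{x_K+z_K}{p_K}+\xi,\qquad\log\alpha_2=t_K+\frac{y_K+z_K}{p_K}+\xi .
$$

Each pdf is a sum of computable continuous bumps, the $k$-th of mass $p_k$ and height at most $2p_k$. Both pdfs are therefore computable and continuous.

Since $p_kt_k\le3k\,2^{1-2k}$, the number $\mathbb Et_K$ is finite and computable. Hence $\mathbb E\log\alpha_1\equiv x+z$ and $\mathbb E\log\alpha_2\equiv y+z$. The function $\frac12\log(1+Pa^2/\sigma_r^2)-\log a$ is bounded and computable on $[1,\infty)$, so $C_r\equiv\mathbb E\log\alpha_r$.

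Both logarithms lie in $[t_K,t_{K+1}]$. They are therefore nondecreasing functions of $(K,\xi)$ in the lexicographic order, and the events $\{\alpha_1>a\}$ and $\{\alpha_2>a\}$ are nested for every $a$. It follows that $(T_1(a)-T_2(a))_+=\Pr[\alpha_2\le a<\alpha_1]$. By (7),

$$
C_S\equiv\mathbb E(\log\alpha_1-\log\alpha_2)_+=\sum_k(x_k-y_k)_+=x .
$$

In the same way, $C_S^{\leftarrow}\equiv y$. ∎

**Remark 6.** At finite power, non-computability can come only from the peaks of Bob's fading. At infinite power, Eve's deep fades are a second source. To see this, replace $(\alpha_1,\alpha_2)$ in the last construction by $(1/\alpha_2,1/\alpha_1)$. The new coefficients are bounded and have $L^1$-computable pdfs, so $C_S(P)$ is computable for every computable $P$. By (8), however, $\lim_{P\to\infty}C_S(P)\equiv x$.

Finally, we answer Question 3.

**Theorem 6.**

1. *There is an algorithm that, given a description of a computable channel, a computable $P>0$ and $M\in\mathbb N$, outputs an admissible signaling of rate at least $C_S(P)-2^{-M}$. The signaling has the form $\mathbf A*_\tau\mathbf D$. It is specified by a finite signaling $\mathbf A$, the number $\tau$, and a program deciding which binary digits of $\mathbf D$ carry information.*
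2. *For a fixed computable channel and a computable $P>0$, finite admissible signalings of rate at least $C_S(P)-2^{-M}$ can be computed from $M$ if and only if $C_S(P)$ is computable.*
3. *In the same setting, suppose that $C_S(P)$ is not computable. Then there is no recursive function $\nu$ such that, for every $M$, some $(n,|\mathcal M|,2^{-M})$-code with $n\le\nu(M)$ has rate at least $C_S(P)-2^{-M}$.*

*Proof.* The signaling in (6) was obtained effectively, and

$$
C_S(P)-R(\mathbf A*_\tau\mathbf D)=L_P(\mathbf A*_\tau\mathbf D)-\Delta(P)\le3\epsilon .
$$

This proves the first statement.

A finite signaling with computable points and probabilities has a computable profile, bounded by the logarithm of the number of values of $U$. Its rate can therefore be computed. Hence an algorithm as in the second statement computes $C_S(P)$.

Conversely, suppose that $C_S(P)$ is computable. Enumerate the finite admissible signalings with rational probabilities and points in $\sqrt P\,\mathbb Q^d$, and approximate their rates in parallel. Stop when one is verified to exceed $C_S(P)-2^{-M}$. The search ends by Lemma 2 and the tail bound preceding (4).

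For the third statement, suppose that $\nu$ exists. Given $M\ge2$, compute $\tau\ge M$ with $\nu(M)\bar F_1(\tau)\le2^{-M}$, and clip both gains at $\tau$. The error probability of the code grows by at most $2^{-M}$. The leakage does not grow, because Eve can simulate her clipped channel. Applying Theorem 1 to the clipped channel with $\epsilon=2^{1-M}$ gives

$$
C_S(P)\le2^{-M}+\frac{C^\tau+h_2(\epsilon)+\epsilon}{1-\epsilon}.
$$

The right side is a computable sequence that converges to $C_S(P)$ as $M\to\infty$. Thus $C_S(P)\in\Pi_1$, and Theorem 4 shows that it is computable, a contradiction. ∎

**Remark 7.** Boche, Schaefer and Poor [17] showed that no algorithm can approximate a capacity-achieving input distribution for all discrete memoryless channels. That result concerns the distance to an optimizer, whereas Theorem 6 concerns the loss in rate.

## V. Conclusions

For computable i.i.d. fading wiretap channels with finite ergodic capacities, the secrecy capacity is an explicit tail integral plus a computable number. The optimization over non-Gaussian inputs and auxiliary variables therefore contributes no non-computability. In particular, a computable capacity for Bob guarantees a computable secrecy capacity against every eavesdropper in this class.

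Nearly optimal signalings can be computed for all these channels, but finite ones only when the secrecy capacity is computable. Our algorithms use exhaustive search, and we make no claim about their efficiency.

## Appendix

The first lemma is a known continuity property of entropy, which also follows from the HWI inequality of Otto and Villani [18]. We give a direct proof.

**Lemma 1.** *If $X,X',\Theta$ are jointly distributed and $X,X'$ have finite second moments, then*

$$
|J_s(X|\Theta)-J_s(X'|\Theta)|\le\sqrt s\,\|X-X'\| .
$$

*Proof.* We may assume that $\eta=\sqrt s\|X'-X\|>0$. Put $\theta=\eta/(1+\eta)$. The output $\sqrt sX'+N$ can be generated by adding $\sqrt sX+\sqrt{1-\theta}N_1$ and $\sqrt s(X'-X)+\sqrt\theta N_2$, where $N_1,N_2$ are independent standard Gaussian vectors. Data processing and subadditivity over parallel channels give

$$
J_s(X'|\Theta)\le J_{s/(1-\theta)}(X|\Theta)+J_{s/\theta}(X'-X|\Theta).
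$$

The I-MMSE identity gives $\frac{d}{ds}J_s\le1/(2s)$, so the first term is at most $J_s(X|\Theta)+\frac12\log(1+\eta)$. The second is at most $\frac12\log(1+\eta^2/\theta)=\frac12\log(1+\eta+\eta^2)$. Now use $(1+\eta)(1+\eta+\eta^2)\le e^{2\eta}$, and exchange $X$ and $X'$. ∎

**Lemma 2.** *For $P,\tau,\epsilon>0$, there is a finite admissible signaling $\mathbf A$, with rational probabilities and points in $\sqrt P\,\mathbb Q^d$, such that*

$$
R(\mathbf A;[0,\tau])\ge C^\tau-\epsilon,\qquad\text{where } C^\tau=\sup_{\mathbf X\text{ admissible}}R(\mathbf X;[0,\tau]).
$$

*If the channel and $P,\tau,\epsilon$ are computable, then $\mathbf A$ and $C^\tau$ can be computed from their descriptions.*

*Proof.* By (2), $R(\mathbf X;[0,\tau])=\mathbb E\phi_{\mathbf X}(G_1\wedge\tau)-\mathbb E\phi_{\mathbf X}(G_2\wedge\tau)$, where $\wedge$ denotes the minimum.

Fix an admissible signaling and an integer $k\ge1$. Let $B$ be the indicator of $\{|X|>k\sqrt{dP}\}$, so that $p=\Pr[B=1]\le k^{-2}$. Put $X'=(1-B)X$. Conditioning on $B$ decreases each of $J_s(X|\Theta)$ and $J_s(X'|\Theta)$ by an amount in $[0,H(B)]$. After this conditioning, the two quantities differ only on $\{B=1\}$. Using $H(B)\le2\sqrt p$ and $\log(1+t)\le\sqrt t$, we obtain

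$$
|J_s(X|\Theta)-J_s(X'|\Theta)|\le H(B)+\frac p2\log\Big(1+\frac{Ps}p\Big)\le\frac{2+\sqrt{Ps}}k .
$$

Next, round each coordinate of $X'$ toward zero to a multiple of $\sqrt P/k$. By Lemma 1, this changes $J_s$ by at most $\sqrt{Ps}/k$. The resulting signaling is admissible, and its input lies in an explicit finite set $\mathcal X_k$. Its rate on $[0,\tau]$ differs from the original rate by at most $8(1+\sqrt{P\tau})/k$.

It remains to bound the alphabets of $V$ and $U$. For a law $q$ on $\mathcal X_k$, let $\Psi(q)=\mathbb EJ_{G_1\wedge\tau}(X)-\mathbb EJ_{G_2\wedge\tau}(X)$ with $X\sim q$. The rate on $[0,\tau]$ is

$$
\mathbb E\Psi(P_{X|V})-\mathbb E\Psi(P_{X|U,V}).
$$

By Carathéodory's theorem, three values of $V$ suffice to preserve the rate and the power. For each of them, $|\mathcal X_k|+1$ values of $U$ suffice to preserve $P_{X|V=v}$ and the conditional mean of $\Psi(P_{X|U,V})$.

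The admissible joint laws on these alphabets form a rational polytope. On it, the rate is a computable continuous function, since it is built from entropies of finite Gaussian mixtures with bounded means, averaged over the clipped gains. A search over a sufficiently fine rational net finds its maximum to any precision, together with a nearly maximizing point. Taking $k$ large completes the proof. Without the computability assumption, continuity alone gives the existence of $\mathbf A$. ∎

The next lemma is the main tool. It uses dithered quantization (see [19]). The separation of scales is similar in spirit to the local entropy averages of Hochman and Shmerkin [20].

**Lemma 3.** *Let $\mathbf A$ be admissible for $P$, let $\mathbf B$ be admissible for any finite power, and let $\tau\ge1/P$. There is an explicit signaling $\mathbf A*_\tau\mathbf B$, admissible for $P$, such that*

$$
\big|R(\mathbf A*_\tau\mathbf B)-R(\mathbf A;[0,\tau])-R(\mathbf B;[\tau,\infty))\big|\le e(\tau),
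$$

*where $e(\tau)$ is given by (5).*

*Proof.* Put $\delta=\tau^{-1/2}\le\sqrt P$. Let $Q$ round to the lattice $\delta\mathbb Z^d$, so that $x-Q(x)$ lies in the cube $\mathcal K=[-\delta/2,\delta/2)^d$. Take $\mathbf A=(V_A,U_A,X_A)$, $\mathbf B=(V_B,U_B,X_B)$ and $\Gamma$ independent, with $\Gamma$ uniform on $\mathcal K$. Set

$$
\Lambda_A=Q\big((1-\delta/\sqrt P)X_A\big),\qquad\Lambda_B=Q(X_B+\Gamma),\qquad\Xi=X_B+\Gamma-\Lambda_B .
$$

Then $\Xi$ is uniform on $\mathcal K$. We define $\mathbf A*_\tau\mathbf B$ by

$$
X=\Lambda_A+\Xi,\qquad U=(U_A,U_B),\qquad V=(V_A,V_B,\Gamma,\Lambda_B),
$$

and denote its profile by $\phi$.

*Small gains.* We have $\|X-(1-\delta/\sqrt P)X_A\|\le\delta$. Hence $\|X\|\le\sqrt P$ and $\|X-X_A\|\le2\delta$. By independence, the signaling $(V,U,X_A)$ has the profile $\phi_{\mathbf A}$. Applying Lemma 1 to both terms of the profile gives

$$
|\phi(s)-\phi_{\mathbf A}(s)|\le4\sqrt{s/\tau}. \tag{9}
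$$

*Large gains.* Let $s\ge\tau$, and put $a=\sqrt{\tau/s}\le1$ and $K=Q(\Xi+N/\sqrt s)/\delta\in\mathbb Z^d$. If $\xi$ is uniform on $[-1/2,1/2)$, the integer nearest to $\xi+t$ has mean absolute value $|t|$. Each coordinate of $K$ therefore satisfies $\mathbb E|K_i|=a\,\mathbb E|N_i|\le a$. The geometric law maximizes the entropy of $|K_i|$ for a given mean, and the sign adds at most $a\log2$. Thus

$$
H(K_i)\le a\log(1+1/a)+\log(1+a)+a\log2\le3\sqrt a .
$$

Now let $\Lambda$ be any lattice-valued variable with finite second moment, and hence finite entropy. Let $\Theta$ be any side information, with $N$ independent of $(\Lambda,\Xi,\Theta)$. For $Y=\sqrt s(\Lambda+\Xi)+N$, we have $Q(Y/\sqrt s)=\Lambda+\delta K$. It follows that $H(\Lambda|Y,\Theta)\le H(K)\le3d\sqrt a$. The chain rule gives

$$
J_s(\Lambda+\Xi|\Theta)=\tfrac1dH(\Lambda|\Theta)+J_s(\Xi|\Lambda,\Theta)-\rho,\qquad0\le\rho\le3\sqrt a . \tag{10}
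$$

Let $(\Theta_A,\Theta_B)$ be either $(V_A,V_B)$ or $((U_A,V_A),(U_B,V_B))$. We apply (10) to $X=\Lambda_A+\Xi$ and to $X_B+\Gamma=\Lambda_B+\Xi$. By independence, and since $J_s(X_B|\Theta_B)=J_s(X_B+\Gamma|\Theta_B,\Gamma)$, we obtain

$$
\begin{aligned}
J_s(X|\Theta_A,\Theta_B,\Gamma,\Lambda_B)&=\tfrac1dH(\Lambda_A|\Theta_A)+J_s(\Xi|\Theta_B,\Gamma,\Lambda_B)-\rho,\\
J_s(X_B|\Theta_B)&=\tfrac1dH(\Lambda_B|\Theta_B,\Gamma)+J_s(\Xi|\Theta_B,\Gamma,\Lambda_B)-\rho',
\end{aligned}
$$

with $\rho,\rho'\in[0,3\sqrt a]$. The middle terms agree, and the entropies do not depend on $s$. We subtract the two lines, and then subtract the results for the two choices of $(\Theta_A,\Theta_B)$. This gives a constant $c$ such that

$$
|\phi(s)-\phi_{\mathbf B}(s)-c|\le6(\tau/s)^{1/4}\qquad\text{for all }s\ge\tau . \tag{11}
$$

*Matching the two ranges.* At $s=\tau$, the bounds (9) and (11) show that $c'=c-\phi_{\mathbf A}(\tau)+\phi_{\mathbf B}(\tau)$ satisfies $|c'|\le10$. Define

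$$
\phi^*(s)=\begin{cases}\phi_{\mathbf A}(s),&s\le\tau,\\ \phi_{\mathbf A}(\tau)+\phi_{\mathbf B}(s)-\phi_{\mathbf B}(\tau),&s>\tau .\end{cases}
$$

Then, for all $s>0$,

$$
\big|\phi(s)-\phi^*(s)-c'\mathbf 1_{\{s>\tau\}}\big|\le6\min\{s/\tau,\tau/s\}^{1/4}.
$$

Take expectations at $s=G_1$ and at $s=G_2$, and subtract. By (2), the function $\phi^*$ contributes $R(\mathbf A;[0,\tau])+R(\mathbf B;[\tau,\infty))$. The indicator term contributes $c'w(\tau)$. This proves the bound. ∎

The signaling in the next lemma is the binary expansion of Tse and Yates [7]. We need a bound on its loss that becomes small in each tail.

**Lemma 4.** *For $P,\epsilon>0$, there is an admissible signaling $\mathbf D$ such that, for every $\tau\ge6/P$,*

$$
L_P(\mathbf D;[\tau,\infty))\le3m([\tau/8,\infty))+\epsilon,\qquad L_P(\mathbf D;[0,\tau])\le3m([0,8\tau])+\epsilon .
$$

*It is determined by $P$ and a set $\mathcal J$ of positive integers. For computable data, a program deciding $\mathcal J$ can be obtained from their descriptions.*

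*Proof.* It suffices to treat $d=1$, since $d$ independent copies of a signaling have the same profile.

For $j\ge1$, define the band $\mathcal B_j=\{s:4^{j-1}\le1+Ps<4^j\}$. Then $\int_{\mathcal B_j}\kappa_P\,ds=\log2$. Choose a rational within $\epsilon2^{-j}$ of $\int_{\mathcal B_j}w\kappa_P\,ds$, and put $j$ in $\mathcal J$ if this rational is positive. For computable data, this is a decision procedure.

Let $B_1,B_2,\dots$ be independent uniform signs. For a set $\mathcal S$ of positive integers, define

$$
X_{\mathcal S}=\sqrt{3P}\sum_{j\in\mathcal S}2^{-j}B_j,\qquad\psi_{\mathcal S}(s)=\sum_{j\in\mathcal S}\int_{\mathcal B_j\cap[0,s]}\kappa_P(t)\,dt .
$$

The signaling $\mathbf D$ has $X=X_{\mathcal J}+X_{\mathcal J^c}$, $U=(B_j)_{j\in\mathcal J}$ and constant $V$. Its input is uniform on $[-\sqrt{3P},\sqrt{3P}]$ and has power $P$.

We first compare $\phi_{\mathbf D}$ with $\psi_{\mathcal J}$. Let $s\in\mathcal B_n$. The digits of $X_{\mathcal S}$ with $j<n$ have entropy at most $\psi_{\mathcal S}(s)$. The remaining digits have total power at most $4^{1-n}P$, and $4^{1-n}Ps<4$. Hence

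$$
J_s(X_{\mathcal S})\le\psi_{\mathcal S}(s)+\tfrac12\log5 .
$$

By data processing, $\phi_{\mathbf D}(s)\le J_s(X_{\mathcal J})\le\psi_{\mathcal J}(s)+\frac12\log5$.

In the other direction, the entropy power inequality gives $J_s(X)\ge\frac12\log(1+Ps)-\frac12\log(\pi e/6)$. Since $\psi_{\mathcal J}(s)+\psi_{\mathcal J^c}(s)=\frac12\log(1+Ps)$, we get

$$
\phi_{\mathbf D}(s)=J_s(X)-J_s(X_{\mathcal J^c})\ge\psi_{\mathcal J}(s)-\tfrac12\log(5\pi e/6).
$$

As $5\pi e/6<e^2$, the function $g=\psi_{\mathcal J}-\phi_{\mathbf D}$ satisfies $|g|\le1$.

Let $I$ be $[0,\tau]$ or $[\tau,\infty)$. Then

$$
L_P(\mathbf D;I)=\int_I(w_+\kappa_P-w\psi_{\mathcal J}')\,ds+\int_Iwg'\,ds .
$$

Applying (2) to $(g-g(\tau))\mathbf 1_I$ bounds the second integral by $2m(I)$.

The first integrand is nonnegative. Its integral over $\mathcal B_j$ is $\int_{\mathcal B_j}w_-\kappa_P\,ds$ if $j\in\mathcal J$, and $\int_{\mathcal B_j}w_+\kappa_P\,ds$ otherwise. By the choice of $\mathcal J$, it exceeds the smaller of these two numbers by at most $\epsilon2^{-j}$. The smaller number is zero unless $w$ has a zero in $\mathcal B_j$, and in that case $|w|\le m(\mathcal B_j)$ throughout the band. Each band therefore contributes at most $m(\mathcal B_j)+\epsilon2^{-j}$.

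Since $P\tau\ge6$, the bands meeting $[\tau,\infty)$ lie in $[\tau/8,\infty)$, and those meeting $[0,\tau]$ lie in $[0,8\tau]$. Summing over these bands proves both bounds. ∎

**Lemma 5.** *For every $P>0$, we have $\Delta(P)=0$ if and only if $w\ge0$ everywhere or $w\le0$ everywhere.*

*Proof.* If $w\ge0$, the signaling with constant $V$ and $U=X\sim\mathcal N(0,PI_d)$ has $\phi'=\kappa_P$ and zero loss. If $w\le0$, a constant $U$ has zero loss.

Suppose now that $w$ takes both signs, and that admissible signalings $(V_k,U_k,X_k)$ with profiles $\phi_k$ have losses tending to zero. By (3), $\phi_k'\to\kappa_P$ in $L^1$ on some interval where $w>0$. Along a subsequence, the expression in (1) then tends to $\kappa_P(s_0)$ at some $s_0>0$. With $Y_k=\sqrt{s_0}X_k+N$, this forces

$$
\operatorname{mmse}(X_k|Y_k,V_k)\to\frac{dP}{1+Ps_0},\qquad\operatorname{mmse}(X_k|Y_k,U_k,V_k)\to0 . \tag{12}
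$$

The mean Fisher information of $Y_k$ given $V_k$ equals $d-s_0\operatorname{mmse}(X_k|Y_k,V_k)$ [14], which tends to $d/(1+Ps_0)$. Stam's inequality [21] states that a random vector with Fisher information $\mathcal I$ has differential entropy at least $\frac d2\log(2\pi ed/\mathcal I)$. With Jensen's inequality, it gives

$$
\liminf_k h(Y_k|V_k)\ge\tfrac d2\log\big(2\pi e(1+Ps_0)\big).
$$

By the power constraint, the mean divergence of $P_{Y_k|V_k}$ from $\mathcal N(0,(1+Ps_0)I_d)$ therefore tends to zero. Pinsker's inequality and characteristic functions show that $P_{X_k|V_k}\to\mathcal N(0,PI_d)$ weakly, in probability.

This has two consequences. First, $J_s(X_k|V_k)\to\frac12\log(1+Ps)$ for every $s$, by lower semicontinuity of mutual information and the power constraint. Second, the variables $|X_k|^2$ are uniformly integrable, because their means do not exceed that of the weak limit.

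Let $X_k'$ be a conditionally independent copy of $X_k$ given $(U_k,V_k)$. Write the posterior variance as half the mean squared distance between two posterior samples, and bound the conditional output density by $(2\pi)^{-d/2}$. Integrating over the output gives

$$
\operatorname{mmse}(X_k|Y_k,U_k,V_k)\ge2^{-1-d/2}\,\mathbb E\Big[|X_k-X_k'|^2e^{-s_0|X_k-X_k'|^2/4}\Big].
$$

By (12) and tightness, $X_k-X_k'\to0$ in probability. By uniform integrability, this convergence also holds in mean square. Hence $J_s(X_k|U_k,V_k)\to0$ for every $s$.

We conclude that $\phi_k(s)\to\frac12\log(1+Ps)$ for every $s$. Since $\phi_k'\le\kappa_P$, it follows that $\phi_k'\to\kappa_P$ in $L^1$ on every bounded interval. On an interval where $w<0$, the loss (3) then stays bounded away from zero, which is a contradiction. ∎
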